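\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[boxruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\MF}{\mathcal F}
\newcommand{\MG}{\mathcal G}
\newcommand{\MB}{\mathcal B}
\newcommand{\MD}{\mathcal D}
\newcommand{\MX}{\mathcal X}
\newcommand{\MA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\st}{\star}
\newcommand{\up}[1]{#1^{\uparrow}}
\DeclareMathOperator{\Rep}{Rep}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lev}{lev}

\title{A multiplicative lower bound for\\ sanitizing Littlestone classes}
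\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that sanitizing a class of VC dimension $v$, dual VC dimension $v^\st$ and Littlestone dimension $d$ under approximate differential privacy can require $\Omega(\sqrt{v\,v^\st d})$ samples, throughout the feasible range of the three dimensions. Earlier lower bounds give $\tilde\Omega(d+v\sqrt{v^\st})$. Consequently, the square root of the dual Littlestone dimension in the upper bound of Ghazi et al.~(STOC 2021) cannot be replaced by $\sqrt{v^\st}$ at the price of a $\poly(v)$ factor and an additive $\poly(d)$ term. The proof rests on a two-sided theorem that applies to every finite class: for large $K$, sanitizing $K$ attributes takes about $\sqrt{KR}$ samples, where $R$ is the \emph{replicable} sample complexity of one attribute. The algorithmic half of this theorem shows that our analysis is tight. It yields a class of VC dimension two that needs $\Omega(N)$ samples for one attribute, and only $\tilde\Theta(\sqrt{KN})$ samples for $K\ge N^9$ attributes.
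\end{abstract}

\section{Introduction}

A basic task in differential privacy~\cite{DMNS16} is to publish a summary of a sensitive dataset from which every counting query in a class $\MF$ can be answered approximately. The task is known as \emph{sanitization}, or private query release~\cite{BLR08}. Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM21}, building on~\cite{BLM20}, proved that it is possible exactly when $\MF$ has finite Littlestone dimension. Write $v$ and $d$ for the VC and Littlestone dimensions of $\MF$, and $v^\st$ and $d^\st$ for those of its dual. Their sanitizer uses $\tilde O(d^5v\sqrt{d^\st})$ samples.\footnote{In informal statements we suppress the accuracy and privacy parameters.}

They observed that the factor $\sqrt{d^\st}$ is needed for the classes used in fingerprinting lower bounds~\cite{BUV14}. Those classes have $d^\st=\Theta(v^\st)$, so they do not tell the two dual dimensions apart. The last question of~\cite{GGKM21} accordingly asks how far the bound can be improved in terms of $v$, $v^\st$ and $d$. Two polynomial obstacles are known. Fingerprinting gives $\tilde\Omega(v\sqrt{v^\st})$, and a recent construction of Stemmer and Tsfadia~\cite{ST26} gives $\Omega(d)$ at VC dimension two. This leaves open the possibility that the two costs merely add, so that the Littlestone dimension becomes a lower-order term on high-dimensional data.

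\subsection{Results}

We show that the costs multiply. Every class satisfies $v\le d$, $v^\st<2^{v+1}$ and $v<2^{v^\st+1}$~\cite{Ass83}, so our main theorem covers all triples of dimensions up to constant factors. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

\begin{theorem}[Lower bound for sanitization]\label{thm:main}
Let $v,v^\st,d$ be positive integers with $v\le d$, $v^\st\le2^v$ and $v\le2^{v^\st}$, and let $\delta\in(0,1)$. There is a finite class with VC dimension $O(v)$, dual VC dimension $O(v^\st)$, Littlestone dimension $O(d)$ and dual Littlestone dimension $O(v^\st d/v)$ for which the following holds. If $\alpha\le1/200$, $\ep\le1$ and $\delta\le c/n^3$, then every $(n,\alpha,1/3,\ep,\delta)$-sanitizer has
\[
n=\Omega\left(\frac{d\log(1/\delta)+\sqrt{v\,v^\st d\,\log(1/\delta)}}{\alpha\ep}\right).
\]
\end{theorem}

The first term comes from the argument of~\cite{ST26}; the second is the new one. For example, at $v^\st=d^2$ and $v=O(\log d)$ the lower bound rises from about $d$ to $d^{3/2}$. Taking $v^\st$ to be a larger power of $d$ rules out every upper bound of the form
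\[
\tilde O\big(\poly(d)+\poly(v)\cdot d^{\,b}\sqrt{v^\st}\big)\qquad\text{with } b<1/2 .
\]
Since private proper learning takes $\poly(d)$ samples~\cite{GGKM21}, its cost cannot be confined to an additive term on top of the fingerprinting bound. Note also that the second term is $\Omega(v\sqrt{d^\st})$ for our classes, even though $v^\st$ may be much smaller than $d^\st$.

The proof is an instance of a general principle. For a class $\MF$ on $\MX$, its \emph{direct sum} $\MF^{\oplus K}$ consists of the queries $x\mapsto f(x_a)$ on $\MX^K$, for $f\in\MF$ and $a\in[K]$. Thus each user holds $K$ attributes, and all of them must be sanitized. Let $\Rep_\alpha(\MF)$ be the number of samples needed to estimate all queries in $\MF$ replicably, with no privacy requirement (Definition~\ref{def:rep}).

\begin{theorem}[Direct sums]\label{thm:sum}
Let $\MF$ be a class of VC dimension $v\ge1$ on a finite domain, and let $\alpha\le1/2$ and $\delta\le1/100$.
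\begin{enumerate}[label=(\alph*)]
\item If $\MF^{\oplus K}$ has an $(n,\alpha,1/100,1,\delta)$-sanitizer with $Cv/\alpha^2\le n\le K/C$ and $\delta\le 1/(Cn^2)$, then $\Rep_{3\alpha}(\MF)=O(n^2/K+v/\alpha^2)$.
\item Let $R=\Rep_\alpha(\MF)$. Then $\MF^{\oplus K}$ has an $(n,2\alpha,\delta,1,\delta)$-sanitizer whenever
\[
n\ge C\big(\sqrt{KR/\alpha}+R^5/\alpha\big)\ln^2(100KR/\delta).
\]
\end{enumerate}
\end{theorem}

At constant accuracy, and once $\Rep(\MF)$ exceeds a large multiple of $v$, the cost of many attributes is therefore $\sqrt{K\Rep(\MF)}$ up to logarithmic factors. This can be far less than what composition gives.

\begin{theorem}[Tightness]\label{thm:tight}
Fix $\alpha\le1/200$. For every multiple $N$ of $20$ and every $\delta\le1/100$ there is a finite class $\MG$, of VC dimension at most $2$ and Littlestone dimension at most $N+1$, such that for all $K\ge1$:
\begin{itemize}
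\item every $(n,\alpha,1/3,1,\delta)$-sanitizer for $\MG^{\oplus K}$ with $\delta\le c/n^3$ has $n=\Omega(N+\sqrt{KN})$;
\item there is an $(n,\alpha,1/3,1,\delta)$-sanitizer for $\MG^{\oplus K}$ with $n=(\sqrt{KN}+N^5)\poly\log(KN/\delta)$.
\end{itemize}
\end{theorem}

By contrast, running a separate sanitizer for each attribute with $\ep=1/\sqrt K$ requires $\Omega(N\sqrt K)$ samples. The class $\MG^{\oplus K}$ is the basic case of the construction behind Theorem~\ref{thm:main}, so the exponent $1/2$ of $d$ is exact for that case. We do not prove a matching upper bound for all classes with given dimensions.

\paragraph{Techniques: stability from fingerprinting.}
A fingerprinting argument usually shows that an estimate of a mean cannot follow the data. We show more generally that the whole output distribution of a private algorithm is nearly unchanged when the sample underlying a typical attribute is redrawn (Theorem~\ref{thm:stable}). This statement does not mention accuracy, so it can be combined with other sources of hardness.

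\subsection{Related work}

\paragraph{Private learning of Littlestone classes.}
Finite Littlestone dimension characterizes private learnability~\cite{ABLMM22}. The $\tilde O(d^6)$ learner of~\cite{GGKM21} was followed by bounds of $\tilde O(d^5)$~\cite{Lyu25} and $O(d\log d)$~\cite{MY26}. Stemmer and Tsfadia~\cite{ST26} showed that the last bound is tight at VC dimension two. We use their set family and their word-finding task. Hatami and Lalov~\cite{HL26} proved that $d^\st\le2^{O(d)}$.

\paragraph{Lower bounds for query release.}
Fingerprinting codes~\cite{BS98,Tar08} were brought to privacy in~\cite{BUV14}; see also~\cite{SU16,LT25}. We use Tardos's idea of biases concentrated near $0$ and $1$, and the group-privacy argument of~\cite{SU16} for the dependence on $\delta$. Placing independent instances on disjoint blocks of users follows~\cite{BUV14}; see~\cite{DS26} for a learning analogue. The passage from mutual information to Hellinger distance is as in~\cite{BJKS04}. Direct sums for private learning, with features shared by the tasks, were studied in~\cite{BNS16}.

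\paragraph{Replicability and individual accounting.}
Replicability was defined in~\cite{ILPS22}. It is equivalent to approximate privacy up to a roughly quadratic change in sample size~\cite{GKM21,BGH23,KKMV23}. Theorem~\ref{thm:sum}(a) divides the quadratic overhead by $K$. Our algorithm for part (b) draws on several earlier ideas: the small average influence of subsampled statistics~\cite{Bla23}, the down-weighting of influential users in U-statistics~\cite{CLPS24}, randomized filtering~\cite{TCKMS22}, and individual privacy budgets~\cite{FZ21}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} sketches the proofs. Section~\ref{sec:stable} proves the stability theorem, from which Section~\ref{sec:lower} derives Theorem~\ref{thm:main}. Section~\ref{sec:sum} proves Theorems~\ref{thm:sum} and~\ref{thm:tight}, and Section~\ref{sec:conc} lists open questions.

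\section{Preliminaries}\label{sec:prelim}

All domains are finite. We identify a query $f:\MX\to\{0,1\}$ with a subset of $\MX$. For a distribution $P$ we write $P(f)$ for the mass of $f$, and for a dataset $S$ we write $S(f)$ for the fraction of its records in $f$. A dataset over $\MX^K$ is a \emph{table}, with one row per user and $K$ columns.

\subsection{Sanitization and replicability}

Distributions $\mu,\nu$ are \emph{$(\ep,\delta)$-close} if $\mu(E)\le e^\ep\nu(E)+\delta$ and $\nu(E)\le e^\ep\mu(E)+\delta$ for all events $E$. An algorithm is \emph{$(\ep,\delta)$-private} if replacing one row leads to $(\ep,\delta)$-close output distributions. Replacing $g$ rows then leads to $(g\ep,ge^{g\ep}\delta)$-close ones.

\begin{defn}[Sanitizer]
An \emph{$(n,\alpha,\beta,\ep,\delta)$-sanitizer} for $\MF$ is an $(\ep,\delta)$-private algorithm that maps each $S\in\MX^n$ to a function $\Est:\MF\to[0,1]$ satisfying $\max_f|\Est(f)-S(f)|\le\alpha$ with probability at least $1-\beta$.
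\end{defn}

The datasets in~\cite{GGKM21} carry labels. Our lower bounds apply to that version by making all labels equal.

\begin{defn}[Replicable estimation]\label{def:rep}
Call $y:\MF\to[0,1]$ \emph{$\alpha$-accurate for $P$} if $\max_f|y(f)-P(f)|\le\alpha$. Let $\Rep_\alpha(\MF)$ be the least $R\ge1$ for which there is a map $\MA(T;\xi)$, depending on $T\in\MX^R$ and a random seed $\xi$, with the following property. For every $P$, with probability at least $0.9$ over $\xi$ and independent $T,T'\sim P^R$, the outputs $\MA(T;\xi)$ and $\MA(T';\xi)$ are equal and $\alpha$-accurate for $P$.
\end{defn}

\subsection{VC and Littlestone dimensions}

The VC dimension is the largest size of a shattered set. The Littlestone dimension is the largest depth of a shattered binary tree, and equals the optimal online mistake bound~\cite{Lit88}. The dual class exchanges the roles of points and queries. We use three standard facts.

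\begin{enumerate}[label=(F\arabic*)]
\item A union of $J$ classes of VC dimension at most $D$ has VC dimension $O(D+\log J)$, and the same holds for the Littlestone dimension. Indeed, by the Sauer--Shelah lemma and its version for trees~\cite{Bha17}, the dimension $t$ of the union satisfies $2^t\le J\sum_{i\le D}\binom ti$.
\item Let $\theta\le1/2$. In a class of VC dimension $O(1)$, a subfamily whose pairwise symmetric differences have $P$-mass at least $\theta$ has size $\theta^{-O(1)}$~\cite{Hau95}.
\item Let $\theta,\eta\le1/2$. For a class of VC dimension $O(1)$, the empirical distribution $\hat P$ of $O(\log(1/\theta)/(\theta\eta^2))$ samples satisfies, with probability $0.99$, the inequality $|\hat P(E)-P(E)|\le\eta\max\{P(E),\theta\}$ for all $E$ in the class~\cite{LLS01}.
\end{enumerate}

\subsection{Distances between distributions}

Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. Its square is jointly convex, and
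\[
\TV\le h,\qquad h^2\le2\TV,\qquad h^2\le\KL .
\]
\emph{Correlated sampling}~\cite{Hol07} uses one random seed to draw from every distribution on a finite set, so that the draws from $\mu$ and $\nu$ differ with probability at most $2\TV(\mu,\nu)$.

Say that $\mu,\nu$ are \emph{$\rho$-concentrated} if, for all $\lambda>1$, their R\'enyi divergences of order $\lambda$ in both directions are at most $\lambda\rho$. We use the following facts from~\cite{BS16}. Gaussians with covariance $\sigma^2I$ whose means differ by $\Delta$ are $\|\Delta\|^2/(2\sigma^2)$-concentrated. Distributions that are $(\ep,0)$-close are $\ep^2/2$-concentrated. The parameter $\rho$ adds over products. Finally, $\rho$-concentrated distributions are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-close.

\section{Proof overview}\label{sec:overview}

\paragraph{Part 1: The lower bound.}
Fill each column of a table with about $m$ copies of each of $M$ sample points, so that $n=Mm$. A private algorithm reveals $O(1)$ bits about a row, and hence $O(1/K)$ bits about a typical entry. One entry therefore moves the output distribution by $O(1/\sqrt K)$ in Hellinger distance, and replacing all copies of one sample point moves it by $O(m/\sqrt K)$. By the Efron--Stein inequality, the $M$ sample points combine in squares. Redrawing all of them thus has effect $O(m\sqrt{M/K})=O(n/\sqrt{KM})$. The information bound needs entries that are random given the rest of the table, so the formal proof mixes two sample points within each group of rows.

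We apply this to samples from a random chain of $N$ sets in the family of~\cite{ST26}. An accurate output identifies a member of the chain that was sampled. When $M=N/20$, such an output must change when the sample is redrawn, which forces $n=\Omega(\sqrt{KN})$. Using $V$ disjoint blocks of users multiplies the bound by $V$. The resulting class has $v\approx V$, $v^\st\approx K$ and $d\approx VN$.

\paragraph{Part 2: The converse.}
For a typical seed, a replicable algorithm has one dominant output. That output may be published once a noisy test confirms that it is dominant. The test statistic has sensitivity $O(R/n)$, but the root mean square of the users' influences on it is only $O(\sqrt R/n)$. We process the columns in rounds, and delete each user with probability proportional to the squared influence that the user has just had. Few users are deleted, and none accumulates much more than the average privacy loss.

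\section{Stability from fingerprinting}\label{sec:stable}

Fix $M,m\ge1$. Let $\pi$ be the distribution on $\{0,\dots,m\}$ with $\pi_t\propto(t+1)^{-1/2}+(m-t+1)^{-1/2}$. The normalizing constant is at most $4\sqrt{m+1}$. Hence $\pi_t\ge1/(8\sqrt{mt})$ for $t\ge1$, and
\begin{equation}\label{eq:pi}
\sum_{t=1}^m\frac1{t\pi_t}\le16m .
\end{equation}

\begin{defn}[Templates]
A \emph{template drawn from $P$} is a tuple $\omega=(x_j^0,x_j^1,t_j)_{j\in[M]}$ of independent variables with $x_j^0,x_j^1\sim P$ and $t_j\sim\pi$. A \emph{column made from $\omega$} has $M$ groups of $m$ entries. In group $j$, a uniformly random set of $t_j$ entries receives the bit $1$, and the other entries receive the bit $0$. An entry of group $j$ with bit $b$ holds $x_j^b$.
\end{defn}

Let $\Pi$ be a finitely supported prior on distributions over $\MX$. A \emph{$\Pi$-table} has $K$ independent columns. Each is obtained by drawing $P\sim\Pi$, drawing a template from $P$, and making a column from it. Given an algorithm on such tables, let $\mu_a(\omega)$ be its output distribution when column $a$ is made from $\omega$ and the other columns are random.

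\begin{theorem}[Stability]\label{thm:stable}
Consider an $(\ep,\delta)$-private algorithm with finitely many outputs, where $\ep>0$ is arbitrary. Let $P\sim\Pi$, and let $\omega,\omega'$ be independent templates drawn from $P$. Then
\[
\frac1K\sum_{a=1}^K\E\,\TV\big(\mu_a(\omega),\mu_a(\omega')\big)\le24\sqrt{Mm^2\Big(\frac{1+\ep}K+2\delta\Big)} .
\]
\end{theorem}

We first bound the information revealed about one row.

\begin{lemma}\label{lem:row}
Let $b_1,\dots,b_K$ be independent bits with means $p_a\in(0,1)$. Let $Y$ have law $\nu_b$ given $b$, where every two of the laws $\nu_b$ are $(\ep,\delta)$-close. Write $\nu_{a,e}$ for the law of $Y$ given $b_a=e$. Then
\[
\sum_ap_a(1-p_a)\,h^2(\nu_{a,0},\nu_{a,1})\le2(1+\ep)+4K\delta .
\]
\end{lemma}
\begin{proof}
Let $\nu$ be any one of the laws $\nu_b$. The measure $\min\{\nu_b,e^\ep\nu\}$ has mass at least $1-\delta$. Add a multiple of $\nu$ to make it a probability measure $\tilde\nu_b$. Then $\TV(\nu_b,\tilde\nu_b)\le\delta$ and $\tilde\nu_b\le(e^\ep+1)\nu$. Let $\tilde Y$ have law $\tilde\nu_b$ given $b$, with marginal law $\tilde\nu$. Since the bits are independent,
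\[
\sum_aI(b_a;\tilde Y)\le I(b;\tilde Y)\le\E\KL(\tilde\nu_b\,\|\,\nu)\le1+\ep .
\]
By the Cauchy--Schwarz and triangle inequalities,
\[
I(b_a;\tilde Y)\ge(1-p_a)h^2(\tilde\nu_{a,0},\tilde\nu)+p_ah^2(\tilde\nu_{a,1},\tilde\nu)\ge p_a(1-p_a)h^2(\tilde\nu_{a,0},\tilde\nu_{a,1}).
\]
Finally, $h(\nu_{a,e},\tilde\nu_{a,e})\le\sqrt{2\delta}$, so $h^2(\nu_{a,0},\nu_{a,1})\le2h^2(\tilde\nu_{a,0},\tilde\nu_{a,1})+16\delta$. Multiply by $p_a(1-p_a)\le1/4$ and sum over $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Fix a group $j$. Write $\omega[s]$ for $\omega$ with $t_j$ set to $s$, and for $0\le s<m$ put
\[
h_{a,s}=h\big(\mu_a(\omega[s]),\mu_a(\omega[s+1])\big).
\]

\emph{Step 1: one entry.} Fix a row $i$ of group $j$. In column $a$, let $s_a$ be the number of ones among the other $m-1$ bits of the group. The events ``$s_a=s$ and row $i$ has bit $0$'' and ``$s_a=s$ and row $i$ has bit $1$'' have probabilities $\pi_s(m-s)/m$ and $\pi_{s+1}(s+1)/m$. Define $w_s$ by
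\[
\frac1{w_s}=\frac m{\pi_s(m-s)}+\frac m{\pi_{s+1}(s+1)} .
\]
By \eqref{eq:pi} and the symmetry of $\pi$, we have $\sum_s1/w_s\le32m^2$.

Condition on the distributions and sample points of all columns, and on all bits outside row $i$. The $K$ bits of row $i$ are then independent, and changing them affects only that row. So Lemma~\ref{lem:row} applies. The conditional mean $p_a$ depends only on $s_a$, and its value when $s_a=s$ satisfies $\Pr[s_a=s]\,p_a(1-p_a)=w_s$. Taking expectations gives
\[
\sum_a\sum_sw_s\,\E\big[h^2(\nu_{a,0},\nu_{a,1})\mid s_a=s\big]\le2(1+\ep)+4K\delta .
\]
Now fix $s_a=s$ and the template of column $a$ apart from $t_j$. Average over the remaining conditioning and over a uniform choice of $i$. This turns $\nu_{a,e}$ into $\mu_a(\omega[s+e])$, because the ones in group $j$ then form a uniformly random set of size $s+e$. By convexity of $h^2$,
\[
\sum_a\sum_sw_s\,\E h_{a,s}^2\le2(1+\ep)+4K\delta .
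\]

\emph{Step 2: one group.} Let $D_a(x_j^0,x_j^1)=\sum_sh_{a,s}$, where the dependence on the other groups is suppressed. By Cauchy--Schwarz,
\begin{equation}\label{eq:path}
\sum_a\E D_a^2\le32m^2\big(2(1+\ep)+4K\delta\big).
\end{equation}
Let $\omega^{(j)}$ be obtained from $\omega$ by redrawing its $j$th triple $(x^0,x^1,t)$ as $(y^0,y^1,t')$. We join the two triples by three paths. First lower the count to $0$, so that the group holds only $x^0$. Next raise it from $0$ to $m$ with the pair $(x^0,y^1)$, so that the group holds only $y^1$. Finally lower it to $t'$ with the pair $(y^0,y^1)$. Thus
\[
h\big(\mu_a(\omega),\mu_a(\omega^{(j)})\big)\le D_a(x^0,x^1)+D_a(x^0,y^1)+D_a(y^0,y^1).
\]
The three terms have the same distribution, so the left side has second moment at most $9\E D_a^2$.

\emph{Step 3: all groups.} Given $P$, the $M$ triples are independent. The Efron--Stein inequality, applied to each coordinate of $\sqrt{\mu_a(\omega)}$, gives
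\[
\E h^2\big(\mu_a(\omega),\mu_a(\omega')\big)\le\sum_{j=1}^M\E h^2\big(\mu_a(\omega),\mu_a(\omega^{(j)})\big).
\]
By \eqref{eq:path}, the average of the right side over $a$ is at most $576Mm^2\big((1+\ep)/K+2\delta\big)$. The theorem follows from $\TV\le h$ and Jensen's inequality.
\end{proof}

\section{Lower bound for Littlestone classes}\label{sec:lower}

\subsection{Building block: a family of faces}

The next lemma is due to Stemmer and Tsfadia~\cite{ST26}, who obtain it by iterating the power-complex construction. We include a proof for completeness. As they do, we call the elements of $U$ \emph{words} and the members of $\MB$ \emph{faces}.

\begin{lemma}[\cite{ST26}]\label{lem:faces}
For all $N\ge0$ and $r\ge2$ there are a finite set $U$ and a family $\MB\subset2^U$, containing $\emptyset$, $U$ and all singletons, such that:
\begin{enumerate}[label=(\roman*)]
\item $\MB$ is closed under intersection, and among any three faces one contains the intersection of the other two;
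\item every maximal chain has the form $\emptyset=B_0\subsetneq B_1\subsetneq\dots\subsetneq B_{N+1}=U$;
\item for each such chain and each $\ell\in[N]$, exactly $r$ faces lie strictly between $B_{\ell-1}$ and $B_{\ell+1}$, and every two of them meet in $B_{\ell-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $N=0$, let $U$ be a singleton. Given $(U,\MB)$, put $U'=[r]^U$. For $B\in\MB$ and $w\in U'$, let $\Gamma(B,w)$ be the set of words that agree with $w$ outside $B$. Let $\MB'$ consist of these sets and $\emptyset$.

For fixed $w$, the map $B\mapsto\Gamma(B,w)$ is an intersection-preserving bijection from $\MB$ onto the new faces containing $w$. Three new faces that meet pairwise prescribe compatible letters, so they share a word. These two observations give (i). A maximal chain in $\MB'$ begins with $\emptyset\subsetneq\{w\}$ and continues in a copy of $\MB$. This gives (ii), and also (iii) for $\ell\ge2$. For $\ell=1$, the face $B_2$ has one free position, and the faces strictly between $\emptyset$ and $B_2$ are its $r$ singletons.
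\end{proof}

For a word $u$, let $g_u=\{B\in\MB:u\in B\}$. Our base class is $\MG=\{g_u:u\in U\}$, on the domain $\MB$. The hard class $\MF_{V,K}$ has domain $[V]\times\MB^K$, where the first coordinate is called the \emph{block}. Its queries are indexed by a column $a\in[K]$ and one word per block:
\[
f_{a,u_1,\dots,u_V}(b,B^1,\dots,B^K)=\mathbf 1[u_b\in B^a].
\]
In particular, $\MF_{1,K}=\MG^{\oplus K}$.

\begin{lemma}\label{lem:dims}
The class $\MG$ has VC and dual VC dimensions at most $2$, and Littlestone and dual Littlestone dimensions at most $N+1$. For $N\ge1$, the class $\MF_{V,K}$ has
\[
v=O(V+\log K),\quad v^\st=O(K+\log V),\quad d=O(VN+\log K),\quad d^\st=O(KN+\log V).
\]
\end{lemma}
\begin{proof}
Shattering three faces, or three words, would give three faces and three words such that each face omits exactly its own word. This contradicts (i).

To learn a word online, predict $0$ until the first positive example. After that, predict $1$ exactly on the faces that contain the intersection of the positive examples. Each further mistake shrinks this nonempty face, so there are at most $N+1$ mistakes in all. To learn a face online, predict according to the smallest face containing the positive words. Each mistake enlarges it, so again there are at most $N+1$ mistakes.

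Treating the blocks separately, we see that the queries of $\MF_{V,K}$ with a fixed column have VC dimension at most $2V$ and Littlestone dimension at most $V(N+1)$. Treating the columns separately, we see that the points with a fixed block form a dual class of VC dimension at most $2K$ and Littlestone dimension at most $K(N+1)$. Now apply (F1).
\end{proof}

\subsection{Building block: finding words in many columns}

Consider algorithms that read a table of faces and output one word $u_a$ for each column $a$. Column $a$ is \emph{solved} if $u_a$ belongs to at least one of its entries. Put $c_0=10^{-4}$.

\begin{lemma}\label{lem:words}
Let $N$ be a positive multiple of $20$, let $\tau\ge1$, and let $r\ge10Ne^\tau$. Suppose that
\[
1\le s\le s_0:=\max\big\{N,\lfloor c_0\sqrt{KN/\tau}\rfloor\big\}.
\]
There is a distribution on tables with $s$ rows and $K$ columns such that the entries of each column have a word in common, and yet every $(\tau,c_0^2/s^2)$-private algorithm solves fewer than half of the columns in expectation.
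\end{lemma}
\begin{proof}
Each column receives its own uniformly random maximal chain $(B_\ell)$. Let $\lev(u)$ be the least $\ell$ with $u\in B_\ell$. Given all members of the chain except $B_\ell$, the missing member is uniform among $r$ candidates. So by (iii), for every fixed word $u$ and every $\ell\in[N]$,
\begin{equation}\label{eq:guess}
\Pr\big[\lev(u)=\ell\ \big|\ (B_{\ell'})_{\ell'\ne\ell}\big]\le1/r .
\end{equation}
All entries of a column will be among $B_1,\dots,B_N$, so they share the word in $B_1$.

\emph{Case $s\le N$.} This is the argument of~\cite{ST26}. Let row $\ell$ hold $B_\ell$ in each column. Comparing with the table in which row $\ell$ is replaced by a constant row, \eqref{eq:guess} gives $\Pr[\lev(u_a)=\ell]\le e^\tau/r+c_0^2/s^2$. Summing over $\ell\le s$, we find that column $a$ is solved with probability at most $0.1+c_0^2$.

\emph{Case $s>N$.} Put $M=N/20$ and $m=\lceil s/M\rceil\le2s/M$. Let $\Pi$ be the law of the uniform distribution on $\{B_1,\dots,B_N\}$, and take the first $s$ rows of a $\Pi$-table. For a template $\omega$, let $\Lambda(\omega)\subset[N]$ be the set of indices of its $2M$ sampled faces. Let $\omega_a$ be the template of column $a$. If that column is solved, then $\lev(u_a)\in[N]$. We split this event in two.

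Fix $\ell\in[N]$ and condition on the sampled indices. If $\ell\notin\Lambda(\omega_a)$, the table does not depend on $B_\ell$ given the rest of the chain. Hence \eqref{eq:guess} yields
\[
\Pr\big[\lev(u_a)\in[N]\setminus\Lambda(\omega_a)\big]\le N/r\le0.1 .
\]
Next, suppose column $a$ were made from an independent template $\omega'_a$ for the same chain. Given the chain, the output would then be independent of $\omega_a$. Its level would lie in $\Lambda(\omega_a)$ with probability at most $2M/N=0.1$. Therefore, for the actual table,
\[
\Pr\big[\lev(u_a)\in\Lambda(\omega_a)\big]\le0.1+\E\TV\big(\mu_a(\omega_a),\mu_a(\omega_a')\big).
\]
We have $Mm^2\le80s^2/N$ and $s^2\le c_0^2KN/\tau$. So by Theorem~\ref{thm:stable}, the average of the last term over $a$ is at most $24\sqrt{160c_0^2+8c_0^2}<0.1$. The expected fraction of solved columns is thus less than $0.3$.
\end{proof}

\subsection{Overall lower bound}

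\begin{theorem}\label{thm:formal}
Let $N$ be a positive multiple of $20$ and let $r\ge10N\delta^{-1/3}$. If $\alpha\le1/200$, $\ep\le1$ and $\delta\le c_0^3/n^3$, then every $(n,\alpha,1/3,\ep,\delta)$-sanitizer for $\MF_{V,K}$ has
\[
n=\Omega\left(\frac V{\alpha\ep}\Big(N\log(1/\delta)+\sqrt{KN\log(1/\delta)}\Big)\right).
\]
\end{theorem}
\begin{proof}
Put $\tau=\frac13\ln(1/\delta)\ge1$, and let $s_0$ be as in Lemma~\ref{lem:words}. It suffices to prove that $100\alpha n>\lfloor\tau/\ep\rfloor Vs_0$. Suppose not. Then there are positive integers $g\le\tau/\ep$, $V'\le V$ and $s\le s_0$ with
\[
100\alpha n\le gV's\le n .
\]
To find them, start from $(1,1,1)$ and increase one coordinate at a time until the first inequality holds. Each increase at most doubles the product.

Draw independent tables $T_1,\dots,T_{V'}$ from the distribution of Lemma~\ref{lem:words}, and place $T_b$ in block $b$. Call the resulting dataset $T$. Repeat each row $g$ times, pad to $n$ rows with copies of $(1,\emptyset,\dots,\emptyset)$, and run the sanitizer. The padding satisfies no query. So with probability at least $2/3$, the answers multiplied by $n/(gV's)$ are all within $0.01$ of the values $T(f)$.

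Let $\hat T$ consist of $V'$ tables of $s$ rows, chosen to fit these rescaled answers best in the maximum norm. On the event above, $|\hat T(f)-T(f)|\le0.02$ for all $f$. For each column $a$, choose words $u_{a,1},\dots,u_{a,V}$ whose query $f_a$ maximizes $\hat T(f_a)$. Some query with column $a$ has value $1$ on $T$, and hence $T(f_a)\ge0.96$. Thus $u_{a,b}$ solves column $a$ of $T_b$ for at least a $0.96$ fraction of $b\in[V']$.

By averaging, for some fixed $b$ the words $(u_{a,b})_a$ solve an expected fraction at least $0.96\cdot2/3>1/2$ of the columns of $T_b$. Regard the other tables as internal randomness. As a function of $T_b$, the procedure is $(\tau,ge^\tau\delta)$-private, and
\[
ge^\tau\delta\cdot s^2\le n^2\delta^{2/3}\le c_0^2 .
\]
This contradicts Lemma~\ref{lem:words}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $V=v$, $K=v^\st$ and $N=20\lceil d/v\rceil$. Since $\log_2K\le V$ and $\log_2V\le K$, Lemma~\ref{lem:dims} gives the stated dimensions. Theorem~\ref{thm:formal} gives the bound, because $VN\ge d$ and $V\sqrt{KN}\ge\sqrt{v\,v^\st d}$.
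\end{proof}

\section{Direct sums and replicability}\label{sec:sum}

\subsection{From sanitizers to replicable estimators}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(a)]
Let $M=\lceil C_1(n^2/K+v/\alpha^2)\rceil$ for a large constant $C_1$. If $C$ is large compared with $C_1$, then $M\le n$. Put $m=\lceil n/M\rceil\le2n/M$.

Fix a finitely supported prior $\Pi$. Run the sanitizer on the first $n$ rows of a $\Pi$-table, and round its answers down to multiples of $\alpha$. Since $Mm^2\le4n^2/M$, Theorem~\ref{thm:stable} provides a column $a$ with $\E\TV(\mu_a(\omega),\mu_a(\omega'))\le0.01$.

The retained entries of that column form a weighting of its $2M$ sample points. The weights are at most $2/M$ and are independent of the points. By symmetrization, contraction and the VC bound on Rademacher averages, the expected maximum deviation of this weighting from $P$ over $\MF$ is $O(\sqrt{v/M})\le\alpha/100$. Hence the answers for column $a$ are $3\alpha$-accurate for $P$ with probability at least $0.98$.

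Define an estimator as follows. Use its $2M$ samples as the points of $\omega$, and average $\mu_a(\omega)$ over the counts $t_j$. Draw from this average by correlated sampling, and return the answers for column $a$. Averaging does not increase the expected total variation distance. So for $P\sim\Pi$, two runs give the same $3\alpha$-accurate output with probability at least $0.96$.

It remains to remove the prior. An estimator is a mixture of the finitely many maps from $\MX^{2M}$ to rounded answers, and its success probability at each $P$ is linear in the mixture. By the minimax theorem, for every finite set of distributions some mixture succeeds with probability $0.96$ on each of them. The simplex of mixtures is compact, so a single mixture does so for all $P$. Thus $\Rep_{3\alpha}(\MF)\le2M$.
\end{proof}

\subsection{From replicable estimators to sanitizers}

A \emph{statistic of order $k$} assigns to a set $I$ of rows the average $Q(I)$ of a fixed $[0,1]$-valued function $\phi$ over all $k$-tuples of distinct rows in $I$. For $j\in I$, write $\partial_jQ(I)=Q(I)-Q(I\setminus\{j\})$.

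\begin{lemma}\label{lem:infl}
If $|I|=s\ge2k+2$ and $i,j\in I$ are distinct, then
\[
|\partial_jQ(I)|\le\frac ks,\qquad\sum_{j\in I}\partial_jQ(I)^2\le\frac ks,\qquad|\partial_jQ(I)-\partial_jQ(I\setminus\{i\})|\le\frac{3k^2}{s(s-1)} .
\]
\end{lemma}
\begin{proof}
Let $Q_j(I)$ be the average over the tuples that contain $j$. Then $\partial_jQ(I)=\frac ks\big(Q_j(I)-Q(I\setminus\{j\})\big)$, which gives the first bound. Removing $i$ changes each of these two averages by at most $k/(s-1)$, and changes the factor $k/s$ by $k/(s(s-1))$. This gives the third bound.

For the second, let $Z_j$ indicate that a random tuple contains $j$. Then $\Cov(\phi,Z_j)=(1-k/s)\,\partial_jQ(I)$. The covariance matrix of $Z$ has largest eigenvalue $\frac ks\cdot\frac{s-k}{s-1}\le\frac ks$, and $\phi$ has variance at most $1/4$. Hence $\sum_j\Cov(\phi,Z_j)^2\le k/(4s)$. Finally use $1-k/s\ge1/2$.
\end{proof}

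Let $\MA$ witness $\Rep_\alpha(\MF)=R$. With a large constant $C_2$, set
\[
k=2R,\quad L=\ln(100KR/\delta),\quad J=\lceil C_2L\rceil,\quad\sigma^2=1/(C_2L),\quad W=\lceil K/k\rceil J .
\]
For a column $a$ and a seed $\xi$, let $Q_{a,\xi}$ be the statistic of order $k$ that tests whether $\MA(\cdot\,;\xi)$ gives the same output on the two halves of the tuple, read in column $a$. The \emph{mode} of $(a,\xi)$ on $I$ is the most frequent output of $\MA(\cdot\,;\xi)$ on $R$-tuples of distinct rows of $I$, again read in column $a$.

\begin{algorithm}[ht]
\caption{\texttt{FilterAndRelease}}\label{alg}
\KwIn{A table with $n$ rows and $K$ columns.}
\begin{enumerate}[leftmargin=16pt,rightmargin=20pt,itemsep=2pt]
\item Split the columns into $k$ batches of size at most $\lceil K/k\rceil$. Set $I=[n]$.
\item For each batch in turn, aborting if $|I|<n/2$:
\begin{enumerate}
\item Draw $J$ fresh seeds for each column of the batch.
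\item For each resulting pair $(a,\xi)$, test whether $Q_{a,\xi}(I)+\mathcal N(0,\sigma^2)\ge0.7$. If so, record its mode on $I$. Otherwise record the zero function.
\item For $j\in I$, let $\kappa_j(I)=\frac{n^2}{4k^2W}\sum_{(a,\xi)}\partial_jQ_{a,\xi}(I)^2$, summing over the pairs of this batch. Delete the rows of $I$ simultaneously and independently, row $j$ with probability $p_j(I)=\frac\alpha4\big(\kappa_j(I)+\frac1k\big)$.
\end{enumerate}
\item For each column, output the pointwise median of its $J$ recorded functions.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(b)]
We analyze Algorithm~\ref{alg}, calling each iteration of step 2 a round. As long as the sets involved have at least $n/2$ rows, Lemma~\ref{lem:infl} gives
\begin{equation}\label{eq:cost}
0\le\kappa_j(I)\le1,\qquad\sum_{j\in I}\kappa_j(I)\le\frac n{2k},\qquad|\kappa_j(I)-\kappa_j(I\setminus\{i\})|\le\frac{12k}n .
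\end{equation}
So a round deletes at most $3\alpha n/(8k)$ rows in expectation, and it deletes more than twice that number with probability at most $e^{-\alpha n/(8k)}$. Call a run \emph{regular} if at most $3\alpha n/4$ rows are deleted in total and every Gaussian noise has absolute value at most $0.05$. On every input, a run is regular with probability at least $1-\delta/50$. A regular run does not abort. Our assumption on $n$ also ensures that $k^2/|I|\le0.01$.

\emph{Accuracy.} Fix a column, and let $P$ be its empirical distribution on the set $I$ of its round. For a seed $\xi$, let $G(\xi)$ be the fraction of $k$-tuples of distinct rows whose halves give the same output, $\alpha$-accurate for $P$. Sampling with and without replacement differ by at most $0.01$ in total variation, so $\E G\ge0.89$. By Markov's inequality, a fresh seed has $G\ge0.75$ with probability at least $0.56$.

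In a regular run such a seed passes its test. Moreover, the squared frequencies of its accurate outputs sum to at least $0.74$, so its mode is accurate. Except with probability $\delta/2$, these seeds form a majority in every column, and then every median is $\alpha$-accurate for the corresponding $P$. The deleted rows change each answer by at most another $\alpha$.

\emph{Privacy.} Fix a row $i$. The \emph{reference run} is the same algorithm started from $I=[n]\setminus\{i\}$. It does not read row $i$, and it too is regular with probability at least $1-\delta/50$. We show that the outputs of the real and reference runs are $(1/2,\delta/3)$-close. Applying this to two tables that differ in row $i$ proves $(1,\delta)$-privacy.

Let the \emph{view} of a run consist of the seeds, the noisy statistics and the successive sets $I\setminus\{i\}$, stopped if $|I\setminus\{i\}|<n/2$. In a regular run, a passed test implies $Q_{a,\xi}(I)\ge0.65$. The mode then has frequency at least $0.64$, so it is also the mode on $I\setminus\{i\}$. Hence, in regular runs of either kind, the output is the same function of the view and of the rows other than $i$.

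Generate the deletion of row $i$ from an exponential variable $E$ of mean $1$, drawn in advance. Namely, delete the row in the first round in which the running sum of $-\ln(1-p_i(I))$ exceeds $E$. Fix a value $E\le L$; the complementary event has probability at most $\delta/100$. Whether row $i$ is present in the real run is now a function of the view so far. Since $-\ln(1-p_i)\ge\alpha\kappa_i/4$, the values $\kappa_i(I)$ over the rounds in which it is present sum to at most $4L/\alpha+1$.

Compare the two runs in one round, given the same past view and the same current seeds. If row $i$ has been deleted, they behave identically. Otherwise they differ in two ways.
\begin{itemize}
\item The means of the Gaussian vectors are at squared distance $4k^2W\kappa_i(I)/n^2$.
\item For each $j\ne i$, the deletion probabilities differ by at most $3\alpha k/n$, by \eqref{eq:cost}. Both lie in $[\alpha/(4k),1/2]$, so the two decisions are $(12k^2/n,0)$-close.
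\end{itemize}
Thus the two conditional laws in round $t$ are $\rho_t$-concentrated, where $\rho_t$ is determined by the past view and the current seeds. Along every view,
\[
\sum_t\rho_t\le\rho:=\frac{2k^2W}{n^2\sigma^2}\Big(\frac{4L}\alpha+1\Big)+\frac{72k^5}n=O\Big(\frac{(KR+R^2)L^3}{\alpha n^2}+\frac{R^5}n\Big).
\]
It follows, as in~\cite{FZ21}, that the entire views are $\rho$-concentrated. Indeed, let $\ell_t$ be the likelihood ratio after $t$ rounds, in either direction. Under the law in its numerator, $\ell_t^{\lambda-1}\exp\big(-\lambda(\lambda-1)\sum_{t'\le t}\rho_{t'}\big)$ is a supermartingale.

For large $C$ we have $\rho\le1/(100L)$, so the views are $(1/2,\delta/10)$-close. Irregular run and the event $E>L$ add at most $(1+e^{1/2})(\delta/50+\delta/100)$ to the second parameter. The outputs are therefore $(1/2,\delta/3)$-close.
\end{proof}

\subsection{Application to the hard class}

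The following lemma enlarges a face until every further enlargement is costly. This is analogous to irreducibility~\cite{GGKM21} and to the rank bonus of~\cite{MY26}. Selection by a random threshold and a random order is taken from~\cite{BGH23}.

\begin{lemma}\label{lem:rep}
For fixed $\alpha\le1/2$, all $N\ge2$ and all $r\ge2$, we have $\Rep_\alpha(\MG)=O(N\log^3N)$.
\end{lemma}
\begin{proof}
The \emph{closure} of a nonempty set of words is the smallest face containing it. It equals the closure of at most two of those words. Otherwise, a minimal generating subset would contain three words, and the closures obtained by omitting each of them would violate Lemma~\ref{lem:faces}(i). So for a nonempty face $A$, the set $\up A=\{B\in\MB:B\supset A\}$ has the form $g_u\cap g_{u'}$. In particular, the sets $\up A$ and $\up A\setminus g_w$ form a class of VC dimension $O(1)$.

Define the \emph{margin} of $A$ under $P$ to be $\min_{w\notin A}P(\up A\setminus g_w)$, or $1$ if $A=U$. Put $\gamma=\alpha/8$ and $\theta=\gamma/(2N)$. We make two observations.
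\begin{itemize}
\item If distinct faces $A,A'$ have margin at least $\theta$, then $\up A$ and $\up{(A')}$ differ on a set of mass at least $\theta$. By (F2), there are only $\theta^{-O(1)}$ such faces.
\item If $A$ has margin below $2\theta$, then adjoining the minimizing word and taking the closure lowers $P(\up A)$ by less than $2\theta$. After at most $N$ such steps we reach a face of margin at least $2\theta$, having lost at most $\gamma$.
\end{itemize}
By (F2) there is also a number $\ell=\gamma^{-O(1)}$ such that, for every $P$, the words split into at most $\ell$ clusters within which $P(g_u\triangle g_{u'})\le\gamma$.

A \emph{description} is a list $(A_j,t_j)_{j\in[\ell]}$ of nonempty faces and numbers $t_j\in\gamma\mathbb Z\cap[0,1]$. Its answer to $g_u$ is the largest $t_j$ with $u\in A_j$, or $0$ if there is none. For $z\in[0,1]$, let $\MD_P(z)$ be the set of descriptions that are $(1+z)\alpha/2$-accurate for $P$ and whose faces all have margin at least $(2-z)\theta$. These sets increase with $z$. By the first observation, $\ln|\MD_P(1)|\le H$ for some $H=O(\log N)$ that does not depend on $P$.

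We claim that $\MD_P(0)$ is nonempty. The closure $A$ of a cluster is generated by two of its words, so $P(\up A)\ge P(g_u)-2\gamma$ for every $u$ in the cluster. Enlarge $A$ to a face $A_j$ by the second observation, and obtain $t_j$ by rounding $P(\up{A_j})$ down. Each answer is then at least $P(g_u)-4\gamma$. It is at most $P(g_u)$, because $u\in A_j$ implies $\up{A_j}\subset g_u$. This proves the claim.

Let $\eta=1/(100\lceil H+1\rceil)$. By (F3), the empirical distribution $\hat P$ of $O(N\log^3N)$ samples has the following property with probability $0.99$. Every $P(g_u)$ is estimated to within $\eta\alpha/2$, and every $P(E)$ with $E=\up A\setminus g_w$ is estimated to within $\frac\eta4\max\{P(E),\theta\}$. In that case,
\[
\MD_P(z-\eta)\subset\MD_{\hat P}(z)\subset\MD_P(z+\eta)\qquad\text{for all }z\in[\eta,1-\eta].
\]
The seed consists of a uniformly random odd multiple $z$ of $\eta$ in $(0,1)$, and a uniformly random order on all descriptions. The estimator returns the answers of the first element of $\MD_{\hat P}(z)$, or zero if that set is empty.

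Suppose the inclusions hold in two runs. The runs agree and are $\alpha$-accurate whenever the first element of $\MD_P(z+\eta)$ lies in $\MD_P(z-\eta)$. This fails with probability at most
\[
\E_z\ln\frac{|\MD_P(z+\eta)|}{|\MD_P(z-\eta)|}\le2\eta H\le0.02,
\]
since the sum over $z$ telescopes. The overall success probability is at least $0.96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Take $\MG$ with $r=\lceil10N\delta^{-1/3}\rceil$. Its dimensions are bounded in Lemma~\ref{lem:dims}. The lower bound is Theorem~\ref{thm:formal} with $V=1$. The upper bound follows from Lemma~\ref{lem:rep} and Theorem~\ref{thm:sum}(b), both at accuracy $\alpha/2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We showed that the Littlestone dimension enters the cost of sanitization multiplicatively, and that for direct sums this cost is governed by replicability. Several questions remain.

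\begin{enumerate}
\item \textbf{A matching general upper bound.} Can every class be sanitized with $\tilde O(d+\sqrt{v\,v^\st d})$ samples?
\item \textbf{Replicable estimation at constant VC dimension.} Is $\Rep(\MF)=\tilde O(d)$ whenever $v=O(1)$? By Theorem~\ref{thm:sum}, a polynomial improvement of our lower bound through large direct sums of such classes is possible exactly when $\Rep$ can be polynomially larger than $d$.
\item \textbf{The additive term.} Can $R^5$ in Theorem~\ref{thm:sum}(b) be replaced by $R$? If so, $N$ attributes of the class in Theorem~\ref{thm:tight} would cost no more than one, up to logarithmic factors.
\end{enumerate}

\end{document}
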